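# The Unavoidable Risk of Recourse in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic recourse tells rejected users how to get accepted, and it is known to increase the risk of accurate classifiers. We ask how much of this increase remains when the classifier is chosen as well as possible. For Euclidean costs we determine the worst-case answer, up to universal constants, in every dimension $d$ and for every distribution of the users' budget $T$. Let

$$\tau^2=\inf_{D>0}\max\big\{D^2/d,\ \|T^2-D^2\|_{\psi_1}\big\}.$$

If recourse changes features but not labels, then its unavoidable excess risk is at most 12 times the excess risk from adding Gaussian noise of standard deviation $6\tau$ to each feature. This holds for every data distribution, and no noise level of smaller order has the same property. In particular, deliberate moves of length $D$ need cost no more than random moves of comparable length. For Gaussian features, a common budget $D$ and a Bayes classifier of surface area at most $\Gamma$, the worst-case excess risk is of order $\min\{1,\Gamma D/\sqrt d\}$. We also treat general norms and users who truly improve. The classifiers that attain these bounds make users spend their budgets on arbitrary changes, so the harm of recourse is moved from the risk to the users.

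## 1 Introduction

When a model turns down a loan application, the applicant will want to know what to change. Algorithmic recourse usually answers with a counterfactual: the cheapest change of features that the model would accept (Wachter et al., 2017; Ustun et al., 2019). Once many applicants follow such advice, the model faces a different population from the one it was trained on.

Fokkema, Garreau and van Erven (2024) showed that this raises the risk of the Bayes classifier. It does so for *defiant* users, whose labels are unaffected by the change, and for *compliant* users, whose labels follow their new features. They also observed that the lender can react. If everyone is willing to move a distance $D$, then shifting a linear classifier by $D$ restores the original decisions. Their results on this reaction assume a model class that is *invariant under recourse*, so that an exact correction always exists.

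That assumption is restrictive: we will see that it forces all rejection regions to be convex. For general nonlinear classifiers, the known results point the other way. Trachtenberg and Rosenfeld (2025) show that small, narrow or sharply curved acceptance regions cannot be realized once users move, so that even universal approximators lose accuracy. This leaves a basic question open. How much of the risk of recourse is due to a poorly chosen classifier, and how much is unavoidable?

**Main Contributions.** We show that the unavoidable part is governed by an explicit amount of random noise. Section 2 associates a number $\tau$ with the dimension and the distribution of budgets. Section 3 contains the main result, for defiant users. Any classifier can be converted, without data, into one whose excess risk with recourse is at most a constant times the original's excess risk under Gaussian noise of level $6\tau$. A matching converse holds for every budget distribution. We deduce sharp rates for Gaussian features. Section 4 treats a common budget in an arbitrary norm, with a factor that can be made close to 1. Section 5 gives a single classifier that works for both defiant and compliant users when the class probabilities are smooth. All proofs are in the appendix.

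**Avoidable, at the Users' Expense.** There are two sources of unavoidable risk. One is the size of the budgets, whose effect is divided by $\sqrt d$. The other is their variation between users, whose effect does not shrink with the dimension. So a lender with many features and similar applicants can nearly cancel the effect of recourse on any noise-stable decision rule, while still giving valid minimum-cost counterfactuals.

### 1.1 Further Related Work

**Strategic Classification.** With a common budget, the defiant case is the model of Hardt et al. (2016), who find near-optimal classifiers for separable costs. They compare with the best classifier under manipulation. We compare with the Bayes risk without manipulation, and we know of no earlier distribution-free bound on this gap in terms of noise. Rosenfeld and Rosenfeld (2024) study uncertain costs for linear classifiers. That differences in gaming ability destroy information is a theme of Frankel and Kartik (2019), and Milli et al. (2019) study the burden that strategic defenses place on users. König et al. (2025) ask the complementary question of when recourse stays valid after retraining.

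**Randomness and Noise.** Braverman and Garg (2020) and Geary and Gouk (2025) let users respond to a lottery over decisions. Our classifiers are drawn once and then published, so users face no uncertainty, and noise serves only as a benchmark. Our construction draws on random coverings (Rogers, 1957), Poisson representations of noisy channels (Li and El Gamal, 2018) and randomized smoothing (Cohen et al., 2019; Salman et al., 2019). One step of the lower bound is a localized reverse isoperimetric inequality for unions of balls, in the tradition of Stachó (1976), Jog (2020) and Nayar (2021).

## 2 Framework and Main Definitions

### 2.1 General Framework

We use the framework of Fokkema et al. (2024) with domain $\mathbb R^d$ and the $0/1$ loss. Without recourse, $(X_0,Y)\sim P$ on $\mathbb R^d\times\{-1,+1\}$. Write $\eta(x)=P(Y=+1\mid X_0=x)$. The Bayes classifier is $f^*=\operatorname{sign}(\eta-\frac12)$, with $\operatorname{sign}(0)=+1$, and its risk is $R_P^*$.

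A deployed classifier $f$ must have a closed positive region $A=\{f=+1\}$. The counterfactual for a user at $x$ is a nearest point of $A$. Distances are Euclidean except in Section 4, and $\operatorname{dist}(x,\emptyset)=\infty$. The user's final features $X$ equal the counterfactual if they implement it, and $X_0$ otherwise. Their label is then $+1$ with probability

- **(Defiant)** $\eta(X_0)$, or
- **(Compliant)** $\eta(X)$.

Let $Q_f$ be the resulting distribution. The risk with recourse and its optimal value are

$$R_{Q_f}(f)=Q_f\big(f(X)\ne Y\big),\qquad R_Q^*=\inf_f R_{Q_f}(f).$$

We call $R_Q^*-R_P^*$ the *unavoidable excess risk* of recourse.

### 2.2 Specializing the Framework

**Budgets.** Each user has a budget $T\in[0,\infty)$, independent of the pair drawn from $P$, and implements the counterfactual if it costs at most $T$. The final decision $\hat Y=f(X)$ therefore satisfies

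$$\hat Y=+1\iff \operatorname{dist}(X_0,A)\le T.$$

The probability of implementing recourse is $r(x)=\Pr(T\ge\operatorname{dist}(x,A))$. This covers every left-continuous function of the distance that decreases from 1 to 0.

**Noise Benchmark.** Let $N\sim\mathcal N(0,I_d)$ be independent of everything else. For measurable $f$, define

$$R_\sigma(f)=\Pr\big(f(X_0+\sigma N)\ne Y\big),\qquad R_\sigma^*=\inf_fR_\sigma(f).$$

This is ordinary classification with noisy features and no recourse.

**Definition 1.** Let $\|W\|_{\psi_1}=\inf\{\nu>0:\mathbb E e^{|W|/\nu}\le2\}$. The *equivalent noise level* $\tau\in[0,\infty]$ is given by

$$\tau^2=\inf_{D>0}\ \max\Big\{\frac{D^2}{d},\ \|T^2-D^2\|_{\psi_1}\Big\}.$$

Here are three examples, of which the first and last appear in Fokkema et al. (2024). The symbol $\asymp$ means equality up to universal constants.

| Budgets | Equivalent noise level |
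|---|---|
| $T=D$ for all users | $\tau^2=D^2/(d+\ln 2)$ |
| $T^2$ uniform on $[D_-^2,D_+^2]$ | $\tau^2\asymp D_+^2/d+D_+^2-D_-^2$ |
| $r(x)=\exp(-\operatorname{dist}(x,A)^2/2\omega^2)$ | $\tau^2\asymp\omega^2$ |

**Invariance under Recourse.** For $T=D$, invariance of a class $\mathcal F$ requires that the decisions of each $f\in\mathcal F$ without recourse are the final decisions of some $f'\in\mathcal F$ with recourse.

**Proposition 1 (Invariance Forces Convexity).** *Let $T=D>0$. If $\mathcal F$ is invariant under recourse, then $\{f=-1\}$ is convex for every $f\in\mathcal F$.*

This excludes even a rule that requires both income and savings to reach a threshold. None of the results below assume invariance.

## 3 Risk Increase for the Best Classifier

Our main result shows that $\tau$ is the exchange rate between recourse and noise.

**Theorem 2 (Recourse versus Noise).** *Consider the defiant case, with any dimension $d$ and any distribution of $T$.*

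*(a) Let $\sigma>0$ satisfy $\sigma\ge6\tau$. For every measurable $f$ there is a random classifier $F$, not depending on $P$, whose final decisions satisfy*

$$\Pr(\hat Y=y\mid X_0=x)\le12\,\Pr\big(f(x+\sigma N)=y\big)\qquad\text{for all }x\in\mathbb R^d,\ y=\pm1.\tag{1}$$

*Consequently, for every $P$,*

$$\mathbb E\,R_{Q_F}(F)-R_P^*\le12\big(R_\sigma(f)-R_P^*\big)\qquad\text{and}\qquad R_Q^*-R_P^*\le12\big(R^*_\sigma-R_P^*\big).$$

*(b) Conversely, suppose that $\sigma>0$ and $K\ge1$ are such that $R_Q^*-R_P^*\le K(R_\sigma^*-R_P^*)$ for every $P$. Then $\sigma\ge\tau/(2500K)$.*

The probability on the left of (1) is over the budget and the draw of $F$. Since the conversion uses no data, any guarantee for a classifier trained with noise augmentation becomes a guarantee on the risk with recourse. Part (b) shows that both terms in Definition 1 are needed, including the exponential tail condition. It is a worst-case statement over $P$, and particular distributions can be easier. We have not optimized the constants.

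To see the idea, take $T=D$. If the positive region has a solid boundary, every user who can reach it will do so. Suppose instead that we accept only a random scatter of points, with a few in each ball of radius $D$. A user is then accepted if a noticeable *fraction* of their ball lies in the scattered region. Merely touching the region rarely helps. The user thus behaves like a random point of the ball, which deviates by only about $D/\sqrt d$ in any given direction.

Unequal budgets are harder, because a user with budget $b$ searches a ball whose volume is larger by the factor $(b/D)^d$. We compensate by letting the density of the scatter grow like $\exp(c\,dV^2/D^2)$, where $V$ is the margin of a smoothed version of $f$. Concentration of measure on the ball is just strong enough to hide these dense regions from users with a negative margin. A user with margin $v$ is then likely to get the intended decision whenever $v^2$ is large compared with both $|b^2-D^2|$ and $D^2/d$.

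### 3.1 Gaussian Example

Let $\gamma=\mathcal N(0,I_d)$, and let $\Phi$ be the standard normal distribution function. The Gaussian surface area of a set $H$ is

$$\gamma^+(H)=\liminf_{\epsilon\downarrow0}\frac{\gamma(\{\operatorname{dist}(\cdot,H)\le\epsilon\})-\gamma(H)}{\epsilon}.$$

Let $\mathcal P_\Gamma$ consist of all $P$ with $X_0\sim\gamma$ and $\gamma^+(\{f^*=+1\})\le\Gamma$.

**Theorem 3 (Sharp Rate for Gaussian Features).** *Let $\Gamma\ge1$.*

*(a) In the defiant case, $R_Q^*-R_P^*\le60\,\Gamma\tau$ for all $P\in\mathcal P_\Gamma$.*

*(b) Suppose that $T^2$ is constant or has a log-concave density. Then, in both the defiant and the compliant case,*

$$\sup_{P\in\mathcal P_\Gamma}\big(R_Q^*-R_P^*\big)\ge c\min\{1,\Gamma\tau\}$$

*for a universal constant $c>0$.*

Part (b) covers all three examples in Section 2.2. For a common budget, the worst-case defiant excess risk is therefore of order $\min\{1,\Gamma D/\sqrt d\}$.

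Compare this with deploying the Bayes classifier. If it accepts half of the users without recourse, then Gaussian isoperimetry shows that it accepts at least a fraction $\Phi(D)$ with recourse. This exceeds $99.8\%$ at $D=3$. The best classifier, in contrast, loses almost nothing as long as $D\ll\sqrt d/\Gamma$. This allows $D\ll\sqrt d/k$ when $f^*$ is a polynomial threshold function of degree $k$ (Kane, 2011), and $D\ll d^{1/4}$ when its positive region is any convex set (Ball, 1993).

## 4 Risk Increase for General Norms

For a common budget, a simpler construction works in every norm and gives a better constant. Let $\mathcal K$ be the closed ball of radius $D$ in the norm that measures cost, and let $U$ be uniform on $\mathcal K$. Let $\kappa$ be its Poincaré constant, so that $\operatorname{Var}h(U)\le\kappa\,\mathbb E\|\nabla h(U)\|_2^2$ for smooth $h$. For the Euclidean ball, $\kappa\le eD^2/d$ by Lemma 6.

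**Theorem 4 (Common Budget, Any Norm).** *Let $T=D>0$ and $s>0$. For a measurable $f$, put $a(x)=\Pr(f(x+U+sN)=+1)$. There is a random classifier $F$ whose final decisions satisfy*

$$a(x)\le\Pr(\hat Y=+1\mid X_0=x)\le\Big(1+\frac{2\kappa}{s^2}\Big)a(x)\qquad\text{for all }x.$$

*In the defiant case, its expected excess risk is thus at most $1+2\kappa/s^2$ times the excess risk of $f$ under the noise $U+sN$.*

The positive region of $F$ is a Poisson process with intensity $G/\operatorname{vol}(\mathcal K)$, where $G(z)=-\ln\Pr(f(z+sN)=-1)$. It can be generated as users arrive. Fix a cap $\ell$. For each new user, draw a Poisson$(\ell)$ number of uniform points in their ball, discard those in the balls of earlier users, and store each remaining point $z$ with probability $\min\{G(z),\ell\}/\ell$. This takes at most $\ell$ evaluations of $G$ per user on average. The cap weakens the lower bound in the theorem by at most $e^{-\ell}$.

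## 5 Compliant Users

### 5.1 One Classifier for Both Cases

For compliant users, the risk depends on the values of $\eta$ at the counterfactuals, where $P$ may have no mass. We therefore assume smoothness. The construction behind Theorem 2 then works without knowing which case applies.

**Theorem 5 (Defiant and Compliant Users).** *Let $0<\tau<\infty$ and $L>0$. Suppose that $\eta$ is twice continuously differentiable, with $\|\nabla\eta\|\le L$ and $|\Delta\eta|\le M$ on $\mathbb R^d$, where $\Delta$ is the Laplacian. Then there is a random classifier $F$ such that, for every distribution of $X_0$, and in both the defiant and the compliant case,*

$$\mathbb E\,R_{Q_F}(F)-R_P^*\le30L\tau+4M\tau^2.$$

By linearity, the bound also holds for mixtures of the two cases. For example, let $\eta$ be a fixed function of finitely many coordinates with bounded first and second derivatives, and let $T=D$. Then $L$ and $M$ do not depend on $d$, and the bound tends to zero whenever $D=o(\sqrt d)$.

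### 5.2 Discussion

Our classifiers preserve accuracy by sending qualified users to essentially random points. Some such burden is necessary. Suppose that $X_0\sim\gamma$ and $T=D$, and that a classifier accepts at most half of the users after recourse. The set $\{\operatorname{dist}(\cdot,A)\le D\}$ contains the $u$-neighborhood of $\{\operatorname{dist}(\cdot,A)\le D-u\}$. Gaussian isoperimetry therefore gives

$$\Pr\big(\operatorname{dist}(X_0,A)\le D-u\big)\le\Phi(-u)\qquad(0\le u\le D).$$

For large $D$, almost nobody is accepted without spending nearly their whole budget. A small risk with recourse is therefore no evidence that recourse serves the users.

## 6 Conclusion

We have identified the level of Gaussian noise that matches the worst-case unavoidable risk of recourse for defiant users. It shows that the incentive to undo recourse, which Fokkema et al. (2024) found for invariant classes, extends approximately to all classifiers that are stable under this noise. It also shows that differences between users' budgets cause a loss that no number of features removes.

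Our model lets users change every feature and places no plausibility constraint on counterfactuals. Finding the equivalent noise level under such constraints would show how far they protect users. It also remains open whether Theorem 2 has a sharp analogue for compliant users without smoothness.

## A Proof for Section 2

**Proof of Proposition 1.** Let $A=\{f=+1\}$. Applying invariance $n$ times gives a closed set $A_n$ with $A=\{\operatorname{dist}(\cdot,A_n)\le nD\}$.

Suppose that $x=\alpha x_1+(1-\alpha)x_2\in A$, with $\alpha\in(0,1)$ and $x_1,x_2\notin A$. Both $x_i$ are at distance at least some $\epsilon>0$ from $A$. Choose $z\in A_n$ with $\|x-z\|\le nD$. The ball of radius $nD$ around $z$ lies in $A$, so $\|x_i-z\|\ge nD+\epsilon$. Hence

$$\|x-z\|^2=\alpha\|x_1-z\|^2+(1-\alpha)\|x_2-z\|^2-\alpha(1-\alpha)\|x_1-x_2\|^2\ge(nD+\epsilon)^2-\|x_1-x_2\|^2.$$

For large $n$ this exceeds $(nD)^2$, a contradiction. ∎

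## B Proofs for Section 3

Write $B(x,b)$ for the closed Euclidean ball, $\xi$ for a standard normal variable and $\phi$ for its density. We use four published facts.

- **(F1)** For measurable $H$ and $u>0$, we have $\gamma(\{\operatorname{dist}(\cdot,H)\le u\})\ge\Phi(\Phi^{-1}(\gamma(H))+u)$. Hence, if $h$ is $\rho$-Lipschitz and $v$ is a median of $h(N)$, then $\Pr(h(N)\ge v+u)\le\Phi(-u/\rho)$ (Borell, 1975).
- **(F2)** If neither $H$ nor its complement is a null set, then $x\mapsto s\,\Phi^{-1}(\Pr(x+sN\in H))$ is 1-Lipschitz (Cohen et al., 2019; Salman et al., 2019).
- **(F3)** If $N'$ is an independent copy of $N$ and $0\le\theta\le\pi/2$, then $\Pr(1_H(N)\ne1_H(N\cos\theta+N'\sin\theta))\le\sqrt{2/\pi}\,\theta\,\gamma^+(H)$ (Ledoux, 1994; see also Klivans et al., 2008).
- **(F4)** If a real variable $W$ has a log-concave density and standard deviation $\varsigma$, then its density is at most $1/\varsigma$, and $\Pr(|W-\mathbb EW|>u\varsigma)\le e^{1-u}$ (Lovász and Vempala, 2007).

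We also use the standard identity

$$\Pr(\hat Y\ne Y)-R_P^*=\mathbb E\big[|2\eta(X_0)-1|\,1\{\hat Y\ne f^*(X_0)\}\big].\tag{2}$$

It holds whenever $(X_0,Y)\sim P$ and $\hat Y$ is conditionally independent of $Y$ given $X_0$. It thus applies both to defiant users and to the noise benchmark.

### B.1 Two Facts about the Uniform Distribution on a Ball

In Sections B.1–B.3, $U$ is uniform on $B(0,D)$ and $\rho^2=eD^2/d$. The first lemma is standard.

**Lemma 6.** *$U$ is distributed as the image of $N$ under a $\rho$-Lipschitz map. In particular, if $V$ is 1-Lipschitz and $v$ is a median of $V(U)$, then*

$$\Pr(V(U)\ge v+u)\le\Phi(-u/\rho)\qquad\text{for all }u>0.$$

*Moreover, the Poincaré constant of $U$ is at most $\rho^2$.*

*Proof.* Use the radial map that sends radius $r$ to the radius $\psi(r)$ with $(\psi(r)/D)^d=\gamma(B(0,r))$. Then $(\psi(r)/r)^d$ equals $\operatorname{vol}B(0,D)$ times the average Gaussian density on $B(0,r)$. This average decreases in $r$, so

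$$0\le\psi'(r)\le\psi(r)/r\le(\operatorname{vol}B(0,D))^{1/d}/\sqrt{2\pi}.$$

The inequality $\gamma(B(0,\sqrt d))\le1$ gives $\operatorname{vol}B(0,1)\le(2\pi e/d)^{d/2}$, so the right side is at most $\rho$. The singular values of the derivative of the map are $\psi'(r)$ and $\psi(r)/r$, so the map is $\rho$-Lipschitz. The other claims follow from (F1) and the Gaussian Poincaré inequality. ∎

**Lemma 7.** *Let $s>0$ and $\sigma^2=s^2+D^2/d$. The density of $U+sN$ is everywhere at most $\exp(D^2/(ds^2))$ times the density of $\sigma N$.*

*Proof.* Let $U_1=U/D$, and let $p_b$ be the density of $bU_1+sN$. By the symmetry of $U_1$,

$$p_b(z)=p_0(z)\,\mathbb E\Big[\cosh\Big(\frac{b\langle z,U_1\rangle}{s^2}\Big)\exp\Big(-\frac{b^2\|U_1\|^2}{2s^2}\Big)\Big].$$

Let $J>0$ be independent, with $J^2\sim(D^2/d)\chi^2_{d+2}$. The first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform on the unit ball of $\mathbb R^d$. Hence $JU_1\sim\mathcal N(0,(D^2/d)I_d)$, and $\sigma N$ has density $\mathbb E\,p_J$.

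We have $\mathbb EJ^2=D^2(1+2/d)$ and $\mathbb EJ^{-2}=D^{-2}$. The latter implies $\mathbb E\ln J\ge\ln D$. For real $\alpha$, the function $w\mapsto\ln\cosh(\alpha e^w)$ is convex and nondecreasing. Two applications of Jensen's inequality therefore give, for $0\le\beta\le1/(2s^2)$,

$$\mathbb E\big[\cosh(\alpha J)e^{-\beta J^2}\big]\ge\cosh(\alpha D)\,e^{-\beta\mathbb EJ^2}\ge\cosh(\alpha D)\,e^{-\beta D^2}e^{-D^2/(ds^2)}.$$

Applying this conditionally on $U_1$ yields $\mathbb E\,p_J\ge e^{-D^2/(ds^2)}p_D$. ∎

### B.2 The Construction

Let $V:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. Define the nondecreasing function

$$h(w)=e^{w^2/(4\rho^2)}\,1\{w\ge0\}.$$

Let $\Pi$ be a Poisson process with intensity $\lambda$, and let $F$ have positive region $A$, where

$$\lambda(z)=\frac{h(V(z))\,1\{V(z)<2D\}}{\operatorname{vol}B(0,D)},\qquad A=\Pi\cup\{V\ge2D\}.\tag{3}$$

The intensity is bounded, so $\Pi$ is almost surely locally finite and $A$ is closed.

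**Lemma 8.** *Fix a user with features $x$ and budget $b\ge0$. Let $\delta=\sqrt{|b^2-D^2|}$, and let $v$ be a median of $V(x+U)$. If $|v|>5\delta$, then*

$$\Pr\big(\hat Y\ne\operatorname{sign}(v)\big)\le\exp\big(-v^2/(10\rho^2)\big).$$

*Proof.* Put $m=|v|-\delta$, so that $m>4\delta$ and $m\ge4|v|/5$. The vector $U_b=(b/D)U$ is uniform on $B(0,b)$. Since $|b-D|\le\delta$,

$$|V(x+U_b)-V(x+U)|\le\delta.\tag{4}$$

If $B(x,b)$ does not meet $\{V\ge2D\}$, then the user is rejected with probability $e^{-\Lambda}$, where

$$\Lambda=\int_{B(x,b)}\lambda=(b/D)^d\,\mathbb E\,h(V(x+U_b)).$$

*Case $v<0$.* Some point of $B(x,D)$ has $V\le v$. So on $B(x,b)$ we have $V\le v+D+b\le2D-m<2D$, and the acceptance probability is $1-e^{-\Lambda}\le\Lambda$.

By (4), $V(x+U_b)\le(V(x+U)-v)-m$. The function $h(\cdot-m)$ is nondecreasing and vanishes below $m>0$. Lemma 6 therefore gives

$$\mathbb E\,h(V(x+U_b))\le\mathbb E\,h(\rho\xi-m)=\int_0^\infty\frac{e^{w^2/(4\rho^2)-(w+m)^2/(2\rho^2)}}{\rho\sqrt{2\pi}}\,dw\le e^{-m^2/(2\rho^2)},$$

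where we used $(w+m)^2\ge w^2+m^2$. Also,

$$(b/D)^d\le(1+\delta^2/D^2)^{d/2}\le\exp\big(e\delta^2/(2\rho^2)\big).$$

Since $e\delta^2-m^2\le(e-16)v^2/25$, we obtain $\Lambda\le e^{-v^2/(4\rho^2)}$.

*Case $v>0$.* If $B(x,b)$ meets $\{V\ge2D\}$, the user is accepted. Assume that it does not. By (4), $V(x+U_b)\ge m$ with probability at least $\frac12$. Hence $m<2D$, and so $\delta<D/2$. Using $\ln(1-u)\ge-4u/3$ for $0\le u\le\frac14$,

$$(b/D)^d\ge(1-\delta^2/D^2)^{d/2}\ge\exp\big(-2e\delta^2/(3\rho^2)\big)\ge e^{-m^2/(8\rho^2)}.$$

Together with $e^u\ge eu$, this gives

$$\Lambda\ge\tfrac12e^{m^2/(4\rho^2)-m^2/(8\rho^2)}\ge\frac{e\,m^2}{16\rho^2}\ge\frac{e\,v^2}{25\rho^2}\ge\frac{v^2}{10\rho^2}.\qquad∎$$

### B.3 Proof of Theorem 2(a)

Let $\nu=\sigma^2/30$. Since $\nu>\tau^2$, there is a $D>0$ with

$$D^2/d\le\nu,\qquad\mathbb E\exp(|T^2-D^2|/\nu)\le2.\tag{5}$$

Put $s^2=\sigma^2-D^2/d$. Then $s^2\ge29\nu\ge10\rho^2$.

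If $f$ is almost everywhere constant, let $F$ be that constant. Otherwise, let

$$V(z)=s\,\Phi^{-1}\big(\Pr(f(z+sN)=+1)\big).$$

This is 1-Lipschitz by (F2). Define $F$ by (3).

Fix $x$ and $y$. Let $v$ be a median of $V(x+U)$, and let $w=\max\{0,-yv\}$. We bound both sides of (1) in terms of $w$.

For the right side, note that $\Phi(-u)\ge e^{-u^2}/(2\sqrt2)$ for $u\ge0$. This follows by integrating $\phi(u+z)\ge e^{-u^2-z^2}/\sqrt{2\pi}$ over $z\ge0$. By Lemma 7 and the definition of a median,

$$\Pr(f(x+\sigma N)=y)\ge e^{-1/29}\,\mathbb E\,\Phi\Big(\frac{yV(x+U)}s\Big)\ge\frac{e^{-1/29}}2\,\Phi(-w/s)\ge\frac16e^{-w^2/s^2}.\tag{6}$$

For the left side, we claim that

$$\Pr(\hat Y=y\mid X_0=x,\,T=b)\le\exp\Big(\frac{25|b^2-D^2|-w^2}{s^2}\Big).$$

If $w^2\le25|b^2-D^2|$, the bound is at least 1. Otherwise $w=|v|$ and $y\ne\operatorname{sign}(v)$, so the claim follows from Lemma 8 and $s^2\ge10\rho^2$.

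Since $25/s^2\le1/\nu$, averaging over $T$ with (5) gives $\Pr(\hat Y=y\mid X_0=x)\le2e^{-w^2/s^2}$. Combined with (6), this proves (1).

The first risk bound follows from (2) by taking $y=-f^*(x)$ in (1). The second follows from $R_Q^*\le\mathbb E\,R_{Q_F}(F)$ by taking the infimum over $f$. ∎

### B.4 Thin Slabs Cannot Be Implemented

Fix $0<t\le1/50$ and an integer $k\ge1$ with $4kt\le1$. For $j=1,\dots,k$, let $I_j=[4(j-1)t,4jt]$. Let $J_j$ be the closed interval of length $t/3$ with the same center. Define

$$H=\{x:x_1\in\textstyle\bigcup_jJ_j\},\qquad I=\{x:0\le x_1\le4kt\}.$$

Because $\phi(1)\le\phi\le\phi(0)$ on $[0,1]$,

$$\gamma(H)\ge2kt/25,\qquad\gamma(I)\le20\,\gamma(H),\qquad\gamma^+(H)\le k.\tag{7}$$

For a closed set $A$ and a budget $b\ge0$, define the set of accepted users and its outer shell:

$$E_b=\{\operatorname{dist}(\cdot,A)\le b\},\qquad S_b=\{b^2-t^2<\operatorname{dist}(\cdot,A)^2\le b^2\}.$$

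**Lemma 9.**

*(i) For every $b$, we have $\gamma(E_b\triangle H)\ge\gamma(H)-\gamma(H\cap S_b)$.*

*(ii) If $b\ge50t\sqrt d$, then $\gamma(H\cap S_b)\le\gamma(H)/2$.*

*Proof.* Both claims are clear for $A=\emptyset$, so assume that $A$ is nonempty. We first record a geometric fact. Given $x$, let $z$ be a nearest point of $A$. Choose $\mathbf u\in\{\pm\mathbf e_1\}$ with $\langle\mathbf u,z-x\rangle\ge0$. Then

$$\operatorname{dist}(x+\alpha\mathbf u,A)^2\le\operatorname{dist}(x,A)^2+\alpha^2\qquad\text{for all }\alpha\ge0.\tag{8}$$

(i) Fix an index $j$ and a line parallel to $\mathbf e_1$, which we identify with $\mathbb R$. Suppose that $J_j$ contains a point of $E_b\setminus S_b$. By (8), $E_b$ contains a segment of length $t$ starting at that point. This segment lies in $I_j$, and a length of at least $2t/3$ lies outside $J_j$. The one-dimensional Gaussian measure of that part is at least $2t\phi(1)/3\ge t\phi(0)/3$, which is at least the measure of $J_j$.

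If there is no such point, then $J_j\subseteq E_b^c\cup S_b$. Summing over $j$ and integrating over all lines gives

$$\gamma(E_b\setminus H)+\gamma(H\setminus E_b)+\gamma(H\cap S_b)\ge\gamma(H).$$

(ii) Let $q=\frac12\operatorname{dist}(\cdot,A)^2$. Almost everywhere, $\|\nabla q\|=\operatorname{dist}(\cdot,A)$. The function

$$\tfrac12\|x\|^2-q(x)=\sup_{z\in A}\big(\langle x,z\rangle-\tfrac12\|z\|^2\big)$$

is convex, so $\Delta q\le d$ in the sense of distributions. Thus $-\int\langle\nabla q,\nabla\zeta\rangle\le d\int\zeta$ for every nonnegative Lipschitz $\zeta$ with compact support.

Take $\zeta$ to be the Gaussian density times $\theta(x)w(x_1)$, where

$$\theta=\min\{1,(b^2-2q)_+/t^2\},$$

and where $w:\mathbb R\to[0,1]$ is $(1/t)$-Lipschitz, equals 1 on every $J_j$, and vanishes outside $[0,4kt]$. A cutoff argument justifies this choice, because $\zeta$ and its gradient have Gaussian decay and $\|\nabla q\|\le b$ on its support.

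Almost everywhere, $\nabla\theta=-(2/t^2)1_{S_b}\nabla q$. We obtain

$$\frac2{t^2}\int_{S_b}\|\nabla q\|^2w\,d\gamma\le\int\theta\,\big(d\,w+w'\,\partial_1q-w\langle x,\nabla q\rangle\big)\,d\gamma\le\gamma(I)\Big(d+\frac bt+b\sqrt d\Big).$$

The last step uses $\mathbb E[\|N\|\mid N_1]\le\sqrt d$ when $|N_1|\le1$. On $S_b$ we have $\|\nabla q\|^2\ge b^2/2$. Hence, by (7),

$$\gamma(H\cap S_b)\le20\,\gamma(H)\Big(\frac{dt^2}{b^2}+\frac tb+\frac{\sqrt d\,t^2}b\Big)\le20\,\gamma(H)\Big(\frac1{2500}+\frac1{50}+\frac1{2500}\Big)\le\frac{\gamma(H)}2.\qquad∎$$

Let $D$ be a median of $T$, so that $\Pr(T\ge D)\ge\frac12$. Lemma 9 and (7) show that, for every closed $A$,

$$\mathbb E\,\gamma(E_T\triangle H)\ge\gamma(H)/4\ge kt/50\qquad\text{whenever }t\le D/(50\sqrt d).\tag{9}$$

### B.5 Proof of Theorem 2(b)

Let $D$ be a median of $T$. Multiplying the features, the budgets and $\sigma$ by a common factor leaves all risks unchanged and scales $\tau$ by the same factor. So we may assume that $D\le\sqrt d$. We bound the two terms in Definition 1 separately.

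*The size of the budgets.* Suppose that $D>0$. Take $H$ from Section B.4 with $k=1$ and $t=D/(50\sqrt d)$. Let $X_0\sim\gamma$, with $Y=+1$ exactly on $H$. Then $R_P^*=0$, and $R_Q^*\ge t/50$ by (9).

Under noise, $f^*$ errs only if the first coordinate crosses one of the two endpoints of $J_1$. So $R_\sigma^*\le2\phi(0)\sigma\,\mathbb E|\xi|\le\sigma$. The hypothesis now gives

$$D/\sqrt d\le2500K\sigma,$$

which also holds if $D=0$.

*The variation of the budgets.* For any $t>0$, let $P$ be uniform on the three labeled points $(-t\mathbf e_1,-1)$, $(0,+1)$ and $(t\mathbf e_1,-1)$. Then $R_P^*=0$. Accepting when $|x_1|\le t/2$ shows that

$$R_\sigma^*\le2\Phi(-t/2\sigma)\le e^{-t^2/(8\sigma^2)}.$$

Let $A$ be nonempty and put $u=\operatorname{dist}(0,A)^2$. By (8), one of the negative points has squared distance at most $u+t^2$ from $A$. So the risk with recourse is at least $\frac13\Pr(T^2\notin[u,u+t^2))$.

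If this interval contains $D^2$, the probability is at least $\Pr(|T^2-D^2|>t^2)$. Otherwise it is at least $\frac12$, because $D$ is a median. If $A$ is empty, the risk is $\frac13$. In every case the risk is at least $\frac16\Pr(|T^2-D^2|>t^2)$. The hypothesis therefore gives

$$\Pr(|T^2-D^2|>t^2)\le6Ke^{-t^2/(8\sigma^2)}\qquad\text{for all }t>0.$$

Integrating this tail bound with $\nu=56K\sigma^2$ yields

$$\mathbb E\,e^{|T^2-D^2|/\nu}\le1+\frac{6K}{7K-1}\le2.$$

Thus $\|T^2-D^2\|_{\psi_1}\le56K\sigma^2$.

By continuity, the infimum in Definition 1 is unchanged if $D=0$ is allowed. The two bounds together give $\tau\le2500K\sigma$. ∎

### B.6 Proof of Theorem 3

(a) We may assume $\tau<\infty$. For $\sigma>6\tau$, apply Theorem 2(a) to $f(x)=f^*(x/\sqrt{1+\sigma^2})$. By (2) and (F3) with $\theta=\arctan\sigma\le\sigma$, we have $R_\sigma(f)-R_P^*\le\sqrt{2/\pi}\,\sigma\Gamma$. Letting $\sigma\downarrow6\tau$ gives the bound $72\sqrt{2/\pi}\,\Gamma\tau\le60\,\Gamma\tau$.

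(b) Let $D$ be a median of $T$, and let $\varsigma$ be the standard deviation of $T^2$. A median is within one standard deviation of the mean. So (F4) gives $\|T^2-D^2\|_{\psi_1}\le C\varsigma$ for a universal $C\ge1$. Hence $\tau\le\sqrt C\,\tau_0$, where

$$\tau_0=\max\{D/\sqrt d,\sqrt\varsigma\}.$$

If $\tau_0=0$, nobody moves and the claim is trivial. Otherwise, take $H$ from Section B.4 with

$$t=\tfrac1{50}\min\{1,\tau_0\},\qquad k=\big\lfloor\min\{\Gamma,1/(4t)\}\big\rfloor.$$

Then $\gamma^+(H)\le\Gamma$ and $kt\ge\frac1{100}\min\{1,\Gamma\tau_0\}$.

We claim that $\mathbb E\,\gamma(E_T\triangle H)\ge kt/50$ for every closed $A$. If $\tau_0=D/\sqrt d$, this is (9). Otherwise $t^2\le\varsigma/2500$. The event $x\in S_T$ confines $T^2$ to an interval of length $t^2$, so by (F4) it has probability at most $1/2500$. The claim then follows from Lemma 9(i), Fubini's theorem and (7).

Finally, let $X_0\sim\gamma$ and $\eta=\frac23 1_H$, so that $P\in\mathcal P_\Gamma$. The Bayes loss is $\frac13$ on $H$ and 0 elsewhere. In both the defiant and the compliant case, an accepted user has expected loss at least $\frac13$. A rejected user has expected loss $\frac23$ on $H$ and 0 elsewhere. So every classifier has excess risk at least

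$$\tfrac13\,\mathbb E\,\gamma(E_T\triangle H)\ge kt/150\ge c\min\{1,\Gamma\tau\}.\qquad∎$$

## C Proof for Section 4

**Proof of Theorem 4.** If $f$ is almost everywhere constant, use that constant. Otherwise, (F2) shows that $G=q(V/s)$ for a smooth 1-Lipschitz function $V$, where $q(w)=-\ln\Phi(-w)>0$.

We have $q''(w)=1-\operatorname{Var}(\xi\mid\xi>w)\le1$. Hence $0\le q(w-q'(w))\le q(w)-q'(w)^2/2$, which gives

$$\|\nabla G\|_2^2\le2G/s^2.\tag{10}$$

Let $A$ be the Poisson process with the locally bounded intensity $G/\operatorname{vol}(\mathcal K)$. Fix $x$, and write $W=G(x+U)$ and $\mu=\mathbb EW>0$. The user is accepted exactly when $A$ meets $x+\mathcal K$, which has probability $p=1-e^{-\mu}$. On the other hand, $a(x)=\mathbb E[1-e^{-W}]$. Jensen's inequality gives $a(x)\le p$.

For the upper bound, let $\epsilon=2\kappa/s^2$. By (10) and the Poincaré inequality, $\mathbb EW^2\le\mu(\mu+\epsilon)$. The function

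$$\Psi(u)=\frac{1-e^{-u}}u=\int_0^1e^{-uw}\,dw$$

is convex and decreasing. Chebyshev's association inequality gives $\Psi(\mu+\epsilon)\ge\Psi(\mu)\Psi(\epsilon)$. Applying Jensen's inequality to the law of $W$ reweighted by $W/\mu$, we get

$$a(x)=\mathbb E[W\Psi(W)]\ge\mu\,\Psi(\mathbb EW^2/\mu)\ge\mu\,\Psi(\mu)\Psi(\epsilon)=p\,\Psi(\epsilon)\ge\frac p{1+\epsilon}.$$

The statement about the excess risk follows from (2).

If $G$ is capped at $\ell$, then $p$ can only decrease. By Jensen's inequality it remains at least $\mathbb E[1-e^{-\min\{W,\ell\}}]\ge a(x)-e^{-\ell}$. ∎

## D Proof for Section 5

**Proof of Theorem 5.** Let $\nu=2\tau^2$, and choose $D$ as in (5). Define $F$ by (3) with $V=(\eta-\frac12)/L$. With $\delta=\sqrt{|T^2-D^2|}$, condition (5) gives $\mathbb E\delta^2\le\nu$ and $\rho^2\le e\nu$.

Fix $x$. Let $\bar\eta(r)$ be the average of $\eta$ over the sphere of radius $r$ around $x$. By the divergence theorem, $\bar\eta'(r)$ is $r/d$ times the average of $\Delta\eta$ over $B(x,r)$. Therefore

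$$|\bar\eta(r)-\eta(x)|\le Mr^2/(2d).\tag{11}$$

**Defiant Case.** Let $v$ be a median of $V(x+U)$. Lemma 6, applied to $V$ and $-V$, gives $\mathbb E|V(x+U)-v|\le\rho$. Together with (11), this yields

$$|\eta(x)-\tfrac12-Lv|\le\beta:=L\rho+MD^2/(2d).$$

If $\operatorname{sign}(v)\ne f^*(x)$, then $|\eta(x)-\frac12|\le\beta$. Otherwise we use $|\eta(x)-\frac12|\le\beta+L|v|$. In either case, (2) bounds the expected excess loss at $x$ by

$$2\beta+2L|v|\Pr\big(\hat Y\ne\operatorname{sign}(v)\big).$$

By Lemma 8,

$$|v|\Pr\big(\hat Y\ne\operatorname{sign}(v)\mid T\big)\le\max\big\{5\delta,\ |v|e^{-v^2/(10\rho^2)}\big\}\le5\delta+2\rho.$$

The expected excess loss at $x$ is thus at most

$$6L\rho+10L\,\mathbb E\delta+MD^2/d\le20L\sqrt\nu+M\nu.$$

**Compliant Case.** The final decisions are the same as in the defiant case. Let $Z$ be the counterfactual for $x$. The expected compliant loss minus the expected defiant loss equals

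$$\mathbb E\big[(\eta(x)-\eta(Z))\,1\{\|Z-x\|\le T\}\big],\tag{12}$$

where the integrand is zero if $A$ is empty. We claim that

$$\mathbb E\big[\eta(Z)\,\big|\,\|Z-x\|=r\big]\ge\bar\eta(r).$$

Let $r_0=\operatorname{dist}(x,\{V\ge2D\})\in[0,\infty]$, so that $\|Z-x\|\le r_0$. If $r_0=0$, then $Z=x$ and the claim is trivial. Otherwise there are two possibilities.

- If $r<r_0$, then $Z$ is the nearest point of $\Pi$. On $\{\|z-x\|<r_0\}$ it has density $\lambda(z)\exp(-\int_{B(x,\|z-x\|)}\lambda)$. Given $r$, its density on the sphere is therefore proportional to $h(V)$, which is a nondecreasing function of $\eta$. Chebyshev's association inequality gives the claim.
- If $r=r_0<\infty$, then almost surely $\Pi$ has no point on this sphere, so $V(Z)\ge2D$. By continuity, $V\le2D$ on the whole sphere. Thus $Z$ maximizes $\eta$ on the sphere.

By the claim, (11) and the independence of $T$ from $Z$, the difference (12) is at most

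$$\frac{M\,\mathbb ET^2}{2d}\le\frac{M(D^2+\nu)}{2d}\le M\nu.$$

In both cases, the expected excess loss at every $x$ is therefore at most $20L\sqrt\nu+2M\nu\le30L\tau+4M\tau^2$. Integrating over $X_0$ completes the proof. ∎
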